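\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsfonts,amssymb,amsmath,amsthm,float}
\usepackage{geometry}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\def\one{{\mathbf{1}}}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\F{{\mathcal{F}}}
\def\NN{{\mathcal{N}}}
\def\TT{{\mathcal{T}}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Acc}{Acc}

\begin{document}

\title{\bf Shortening a Lossless List Classifier:\\ Sharp Thresholds for the Attack Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Yu and Gao proposed to resist adversaries with a list classifier, which outputs several labels and is called lossless if the correct label is always among them. We ask whether such a list can be shortened. Suppose that lists of at most $M$ labels are lossless against all Euclidean perturbations of size $r$. We prove that this guarantees a single-label classifier at radius $\theta r$, with robust accuracy bounded below independently of the dimension and the number of classes, if and only if
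$$\theta<\tfrac12\sqrt{M/(M-1)}.$$
From this value on, it can happen that no classifier does appreciably better than a constant one. For $M=2$ we find the worst-case accuracy at every radius. For shortening to $L$ labels, the threshold is $1/2$ in the $\ell_1$ and $\ell_\infty$ norms. In every $\ell_p$ norm it tends, as $M\to\infty$, to the least radius of $L+1$ points at mutual distance at least one. The negative results come from a construction that turns the cosets of a lattice into classes whose local geometry survives in all dense subsets.

\vskip10pt\noindent
{\bf Keywords.} List classifier, lossless classification, adversarial sample, robust accuracy, multiple packing.
\end{abstract}

\section{Introduction}

A deep neural network can often be made to change its answer by a small perturbation of the input~\cite{S2013}, and for some data distributions this is true of every classifier~\cite{inev}. One response is to ask less of the classifier. Yu and Gao~\cite{YG} built a classification-autoencoder with one compression space for each label. From it they derived a {\em list classifier}, the LCAE, which decodes the input from every compression space and outputs the labels whose reconstructions resemble the input. In their experiments on MNIST, lists of three or four labels on average contain the correct label for almost all adversarial samples. They call such a classification near lossless, and they leave the final choice among the listed labels to further analysis.

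This paper asks what that further analysis can achieve. Suppose that a classification problem has lists of size $M$ which contain the correct label under every perturbation of size $r$. Must it also have a useful robust classifier with one label, or with $L<M$ labels? Without an adversary the answer is immediate: for a suitable order of the labels, keeping the first $L$ labels of each list gives accuracy at least $L/M$, however many classes there are. An adversary who knows the rule can, however, choose which wrong labels accompany the correct one. We show that some of the radius must then be given up, and we determine how much.

\subsection{Contribution}

Let $k>M>L\ge1$. Denote by $A_p(k,M,L,\theta)$ the robust accuracy that lists of size $L$ can guarantee at $\ell_p$ radius $\theta r$, over all problems with $k$ classes which have lossless lists of size $M$ at radius $r$. A constant list gives $A_p\ge L/k$. Define the {\em critical ratio}
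$$\theta_p(M,L)=\sup\{\theta>0\,|\,\inf_{k>M} A_p(k,M,L,\theta)>0\}.$$
Precise definitions are in section~\ref{sec-idea}.

Our main result, Theorem~\ref{th-one}, gives the critical ratio for a single label in the Euclidean norm:
$$\theta_2(M,1)=\frac12\sqrt{\frac{M}{M-1}}.$$
At and above this ratio, $A_2=1/k$ for every $k$. For lists of two labels, the whole accuracy curve is the staircase
$$A_2(k,2,1,\theta)=\frac{1}{\min\{k,\lceil 1/(1-2\theta^2)\rceil\}},\qquad 0<\theta<1/\sqrt2 .$$
For example, with ten classes, lossless pairs of labels at radius $r$ guarantee an advantage over guessing up to radius $2r/3$ and no further.

Theorem~\ref{th-many} treats all $L$ and all $\ell_p$ norms. For $p=1$ and $p=\infty$, the accuracy is exactly $L/M$ for $\theta\le1/2$ and exactly $L/k$ for $\theta>1/2$. So in the worst case, removing even one label from the list costs half of the radius. For every $p$ we identify $\lim_{M\to\infty}\theta_p(M,L)$, which is $\sqrt{L/(2L+2)}$ for $p=2$.

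The positive results use a simple priority rule and classical inequalities. The main work is to construct problems showing that nothing better is possible, and the tool for this is Theorem~\ref{th-transfer}. These problems are easy in the absence of an adversary: their lossless classifier outputs only the correct label on every clean sample.

\subsection{Related work}

The closest result that we know is due to Tram\`er~\cite{Tramer}, who proved that robust detection at radius $r$ is equivalent to robust classification at radius $r/2$, in any metric. A detector is a list classifier that outputs either one label or all labels, and Corollary~\ref{cor-half} below is an easy extension of his reduction. That argument uses only the list size on clean samples. Our theorems determine what a bound on the list size under attack adds, and the answer depends on the norm.

Optimal robust accuracy with many classes has been described by conflict hypergraphs~\cite{Dai} and by optimal transport~\cite{GJK}. Gnecco Heredia et al.~\cite{GH} used conflict hypergraphs to construct distributions on which randomized classifiers beat deterministic ones by nearly $1/2$. Their comparison is made at a single radius, where it is enough to realize a suitable graph by intersecting balls. Comparing two radii requires control of the distances between samples that are not in conflict. Certificates for top-$k$ predictions are given in~\cite{Jia}, and list learning without an adversary is characterized in~\cite{CP}.

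In coding theory, each label has a single point, and the points are chosen by the designer. Lossless lists then correspond to multiple packings~\cite{ZV}. The number $\sqrt{1-1/M}$ is the known zero-rate threshold for multiple packings in a ball~\cite{BF,ABP}, and $\sqrt{L/(2L+2)}$ is the constant of Rankin's bound~\cite{Rankin}. Our positive results are applications of these two facts, which we reprove in the form needed. What is new is that the resulting bounds for classifiers are attained.

Our constructions borrow several ideas. Concentration of measure was used to force configurations in dense subsets by Bollob\'as and Erd\H{o}s~\cite{BE}, and Frankl and R\"odl~\cite{FR} force any given simplex. We must at the same time exclude all other small configurations. The lattice in section~\ref{sec-one} is the standard realization of the maximal abelian cover of a complete graph~\cite{KS}. The hypergraphs in section~\ref{sec-many} come from the random construction of Erd\H{o}s and Hajnal~\cite{EH}.

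\vskip10pt
Section~\ref{sec-s} contains the definitions, the shortening algorithm and the existence theorem for hard problems, whose proof is completed in Appendix A. Section~\ref{sec-one} treats shortening to one label and section~\ref{sec-many} shortening to several. Section~\ref{sec-conc} concludes and states what remains open.

\section{List shortening and existence of hard problems}
\label{sec-s}

\subsection{The main idea}
\label{sec-idea}

Fix $1\le p\le\infty$ and write $\|\cdot\|$ for the $\ell_p$ norm. Let $[k]=\{1,\ldots,k\}$, and let $\one_v$ be the coordinate vector with index $v$. For finitely many points of $\R^n$, put
$$\rad(x_1,\ldots,x_t)=\min_{o\in\R^n}\max_i\|x_i-o\|.$$
For $p=2$, the minimax theorem gives
\begin{equation}\label{eq-rad}
\rad(x_1,\ldots,x_t)^2=\max_w\Big(\sum_iw_i\|x_i\|^2-\Big\|\sum_iw_ix_i\Big\|^2\Big)=\max_w\sum_{i<j}w_iw_j\|x_i-x_j\|^2,
\end{equation}
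where $w$ runs over the probability vectors.

A {\em problem} is a Borel probability measure $\mu$ on $\R^n\times[k]$. A {\em list classifier of size $L$} is a Borel map $\F$ from $\R^n$ to the subsets of $[k]$ with at most $L$ elements. It {\em protects} a sample $(x,y)$ at radius $r$ if $y\in\F(z)$ whenever $\|z-x\|\le r$. Its {\em robust accuracy} is the measure of the set of protected samples. This set is $\mu$-measurable, since its complement is a projection of a Borel set. The classifier is {\em lossless} if its robust accuracy is $1$.

Let $\Acc_L(\mu,r)$ be the supremum of the robust accuracy at radius $r$ over all list classifiers of size $L$. For $k>M>L\ge1$, define
$$A_p(k,M,L,\theta)=\inf\Acc_L(\mu,\theta r),$$
where the infimum is over all $n$, all $r>0$, and all problems $\mu$ having a lossless list classifier of size $M$ at radius $r$. This quantity is non-increasing in $k$, $M$ and $\theta$, and
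\begin{equation}\label{eq-triv}
L/k\le A_p(k,M,L,\theta)\le L/M.
\end{equation}
For the first inequality, output the $L$ most likely labels. For the second, put $M$ equally likely labels at one point.

Call $Y\subset\R^n\times[k]$ an {\em $(L,r)$-packing} if any $L+1$ samples of $Y$ with distinct labels have radius greater than $r$. For compact $Y$, put
$$\NN^Y_r(z)=\{l\in[k]\,|\,\|x-z\|\le r\hbox{ for some }(x,l)\in Y\}.$$

\begin{lemma}\label{l-pack}
The samples protected at radius $r$ by a list classifier of size $L$ form an $(L,r)$-packing. If $Y$ is a compact $(L,r)$-packing, then $\NN^Y_r$ has size $L$ and protects $Y$ at radius $r$. Hence $\Acc_L(\mu,r)$ is the supremum of $\mu(Y)$ over the compact $(L,r)$-packings $Y$.
\end{lemma}
\begin{proof}
If protected samples lie in a ball of radius $r$, then all their labels belong to the list at its center. This proves the first statement. The second holds by definition, and the third follows by inner regularity of $\mu$.
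\end{proof}

So the question is whether an $(M,r)$-packing must contain an $(L,\theta r)$-packing of comparable measure. For a positive answer, it is enough that few classes come within distance $2\theta r$ of any sample. For a negative answer, we need classes such that no $M+1$ of them meet one ball of radius $r$, although dense subsets of any $L+1$ of them always meet one ball of radius $\theta r$.

\subsection{The shortening algorithm}

\begin{algorithm}[H]
\caption{Shortening by priority}
\label{alg1}
Input: $z\in\R^n$. Parameters: a compact $Y\subset\R^n\times[k]$, a radius $\rho$, and an order on $[k]$.

Output: a list of at most $L$ labels.
\begin{description}
\item[S1] Compute $\NN^Y_\rho(z)$.
\item[S2] Output its first $L$ labels, or all of them if there are fewer than $L$.
\end{description}
\end{algorithm}

In an idealized LCAE, whose reconstruction error for each label is the distance to that class, Step S1 only changes the acceptance threshold.

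\begin{lemma}\label{l-prio}
For some order on $[k]$, the robust accuracy of Algorithm~\ref{alg1} at radius $\rho$ is at least
$$\int_Y\min\{1,L/|\NN^Y_{2\rho}(x)|\}\,d\mu(x,y).$$
\end{lemma}
\begin{proof}
If $(x,y)\in Y$ and $\|z-x\|\le\rho$, then $y\in\NN^Y_\rho(z)\subset\NN^Y_{2\rho}(x)$. So $(x,y)$ is protected if $y$ is among the first $L$ labels of $\NN^Y_{2\rho}(x)$. For a uniformly random order, the probability of this event is the integrand.
\end{proof}

\begin{cor}\label{cor-half}
If a list classifier $\F$ protects the set $P$ at radius $r$, then
$$\Acc_L(\mu,r/2)\ge\int_P\min\{1,L/|\F(x)|\}\,d\mu(x,y).$$
In particular, $A_p(k,M,L,\theta)=L/M$ for $\theta\le1/2$.
\end{cor}
\begin{proof}
For compact $Y\subset P$ we have $\NN^Y_r(x)\subset\F(x)$. Apply Lemma~\ref{l-prio} and \eqref{eq-triv}.
\end{proof}

\subsection{Existence of hard problems}

It is easy to arrange periodic point sets so that only certain groups of them come close together. Such sets do not give hard problems directly, since a classifier can give up a part of each. The next theorem replaces them by finite sets for which this does not help.

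\begin{theorem}\label{th-transfer}
Let $1\le p<\infty$, let $\Lambda$ be a subgroup of $\Z^N$, and let $C_v=c_v+\Lambda\subset\Z^N$ be cosets indexed by a finite set $V$. For any $\Delta>0$ and $\eta,\epsilon\in(0,1)$, there exist $n$ and nonempty finite sets $X_v\subset\R^n$ such that the following hold for every nonempty $T\subset V$.
\begin{description}
\item[1.] If points $x_v\in X_v$, $v\in T$, have diameter at most $\Delta$, then there are $a_v\in C_v$, $v\in T$, with
$$\rad(x_v)_{v\in T'}\ge(1-\eta)\rad(a_v)_{v\in T'}\quad\hbox{for all nonempty }T'\subset T.$$
\item[2.] If $a_v\in C_v$, $Y_v\subset X_v$ and $|Y_v|\ge\epsilon|X_v|$ for $v\in T$, then there are $x_v\in Y_v$ with
$$\rad(x_v)_{v\in T}\le\rad(a_v)_{v\in T}+\eta.$$
\end{description}
\end{theorem}

The complete proof is in Appendix A, and its idea is as follows. We reduce the cosets modulo a large integer, and let a point of $X_v$ encode a long sequence $(h_1,\ldots,h_d)$ of elements of the reduced coset. Concentration of measure then gives property 2. We also record all the differences $h_i-h_j$, with a large weight. This costs nothing when two sequences are translates of each other, and it forces nearby sequences to be translates in most positions. That gives property 1.

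\begin{cor}\label{cor-hard}
Let $p$ and $C_v$ be as in Theorem~\ref{th-transfer}, and let $V$ be partitioned into sets $V_1,\ldots,V_k$ of equal size. Suppose that $\rho,R>0$ and $\epsilon\in(0,1)$ satisfy the following.
\begin{description}
\item[(H1)] Any $M+1$ points $a_v\in C_v$ with distinct indices $v$ have radius at least $R$.
\item[(H2)] Given $W_l\subset V_l$ with $|W_l|\ge\epsilon|V_l|$ for $L+1$ labels $l$, one can choose one index $v$ from each $W_l$, and points $a_v\in C_v$, with radius at most $\rho$.
\end{description}
Then $A_p(k,M,L,\theta)\le L/k+2\epsilon$ for all $\theta>\rho/R$. If $p=1$ and the points in {\rm (H1)} always have diameter at least $2R$, then the same bound holds for $A_\infty$.
\end{cor}
\begin{proof}
Choose $\eta>0$ so small that $r=(1-2\eta)R$ satisfies $\rho+\eta\le\theta r$, and apply Theorem~\ref{th-transfer} with $\Delta=2R$. Let $\mu$ be the law of $(x,l)$, where $l\in[k]$, $v\in V_l$ and $x\in X_v$ are chosen uniformly in turn.

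Take $M+1$ samples with distinct labels. If their diameter exceeds $\Delta$, their radius exceeds $R$. Otherwise their radius is at least $(1-\eta)R>r$, by property 1 and (H1). So the support of $\mu$ is an $(M,r)$-packing, and $\mu$ has a lossless list classifier of size $M$ at radius $r$.

Let $Y$ be an $(L,\theta r)$-packing. For $v\in V_l$ put $Y_v=\{x\in X_v\,|\,(x,l)\in Y\}$, and let $W_l$ be the set of $v\in V_l$ with $|Y_v|\ge\epsilon|X_v|$. By (H2) and property 2, at most $L$ labels satisfy $|W_l|\ge\epsilon|V_l|$. Every other label contributes at most $2\epsilon/k$ to $\mu(Y)$. Thus $\mu(Y)\le L/k+2\epsilon$.

Under the last hypothesis, property 1 applied to pairs shows that any $M+1$ samples with distinct labels have diameter greater than $2r$. Embed $\ell_1^n$ isometrically in $\ell_\infty^{2^n}$ by $x\mapsto(\langle x,u\rangle)_{u\in\{\pm1\}^n}$. Diameters are preserved and radii do not increase, so both parts of the argument apply to the image of $\mu$.
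\end{proof}

\begin{remark}
In all our applications, distinct cosets are at distance at least $R$. By property 1, distinct classes are then at distance greater than $r$, so the lossless classifier of Lemma~\ref{l-pack} outputs one label on each clean sample. Since there is slack in both radii, we may also replace the points by small open balls and rescale. The classes then become disjoint open subsets of the unit cube, which is the data model of~\cite{YG}.
\end{remark}

\section{From a list to a single label}
\label{sec-one}

In this section $p=2$ and $M\ge2$. For integers $j\ge M$, put
$$\alpha_j=\frac12\sqrt{\frac{M}{M-1}\cdot\frac{j-1}{j}}.$$
These numbers increase from $\alpha_M=1/2$ to the limit $\frac12\sqrt{M/(M-1)}$.

\begin{theorem}\label{th-one}
Let $j\ge M$ and $k>M$.
\begin{description}
\item[1.] If $\theta\le\alpha_j$, then $A_2(k,M,1,\theta)\ge\binom{j+M-2}{M-1}^{-1}$.
\item[2.] If $\theta>\alpha_j$ and $k\ge j+1$, then $A_2(k,M,1,\theta)\le\frac1{j+1}$.
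\end{description}
Consequently $\theta_2(M,1)=\frac12\sqrt{M/(M-1)}$, and $A_2(k,M,1,\theta)=1/k$ whenever $\theta\ge\theta_2(M,1)$.
\end{theorem}

The last sentence follows from part 1, from part 2 with $j=k-1$, and from \eqref{eq-triv}. For $M=2$ the two parts match at every radius.

\begin{cor}
For $0<\theta<1/\sqrt2$, we have $A_2(k,2,1,\theta)=1/\min\{k,\lceil1/(1-2\theta^2)\rceil\}$.
\end{cor}
\begin{proof}
Here $\alpha_j^2=(j-1)/(2j)$, so $j^*=\lceil1/(1-2\theta^2)\rceil$ is the least $j\ge2$ with $\theta\le\alpha_j$. The lower bound follows from part 1 and \eqref{eq-triv}. The upper bound follows from \eqref{eq-triv} if $j^*=2$, and otherwise from part 2 with $j=\min\{k,j^*\}-1$.
\end{proof}

\subsection{Few classes are close to a sample}

\begin{proof}[Proof of part 1 of Theorem~\ref{th-one}]
Put $t=\binom{j+M-2}{M-1}$ and $s=2\theta r$. By Lemmas~\ref{l-pack} and~\ref{l-prio}, it suffices to show that $|\NN^Y_s(x)|\le t$ for every sample $(x,y)$ of a compact $(M,r)$-packing $Y$.

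Suppose not. Then $Y$ contains $t$ samples $x_1,\ldots,x_t$ whose labels are distinct and differ from $y$, such that $x_i$ lies on the segment from $x$ to $x+su_i$ for a unit vector $u_i$. Put $a=1/(j-1)$. Among any $j$ unit vectors, two have inner product at least $-a$, because the squared norm of their sum is nonnegative. The Ramsey number for a clique of size $M$ or an independent set of size $j$ is at most $t$~\cite{ES}. So we may assume that $\langle u_i,u_{i'}\rangle\ge-a$ for all $i<i'\le M$.

Let $w_1,\ldots,w_M\ge0$ have sum $W\le1$. Then
$$\Big\|\sum_iw_iu_i\Big\|^2\ge(1+a)\sum_iw_i^2-aW^2\ge\beta W^2,\qquad\beta=\frac{1+a}{M}-a\le\frac12.$$
The function $W-\beta W^2$ increases on $[0,1]$. Hence \eqref{eq-rad} gives
$$\rad(0,u_1,\ldots,u_M)^2\le1-\beta=\frac{j}{j-1}\cdot\frac{M-1}{M}=\frac1{4\alpha_j^2}.$$
Balls are convex, so $\rad(x,x_1,\ldots,x_M)\le s/(2\alpha_j)\le r$. This contradicts the packing property.
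\end{proof}

\subsection{A hard problem from flows on the complete graph}

Orient the $N=\binom k2$ edges of the complete graph on $[k]$. Let $\partial$ be the $k\times N$ incidence matrix, which sends the edge from $l$ to $l'$ to $\one_{l'}-\one_l$. The matrix $\partial\partial^{\top}$ acts as multiplication by $k$ on vectors with coordinate sum zero. Hence $\Pi=I-\frac1k\partial^{\top}\partial$ is the orthogonal projection onto $\ker\partial$, and $\|\Pi z\|^2=\|z\|^2-\frac1k\|\partial z\|^2$. Put
$$Z_l=\{z\in\Z^N\,|\,\partial z=\one_l-\one_1\},\qquad l\in[k].$$
For $z\in Z_l$ and $z'\in Z_{l'}$ with $l\ne l'$, we have
\begin{equation}\label{eq-proj}
\|\Pi z-\Pi z'\|^2=\|z-z'\|^2-2/k.
\end{equation}

\begin{lemma}\label{l-flow}
Any two of the sets $\Pi Z_l$ contain points at distance $\sqrt{1-2/k}$. Any $M+1$ points from distinct sets $\Pi Z_l$ have radius at least $\sqrt{(1-1/M)(1-1/k)}$.
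\end{lemma}
\begin{proof}
Adding to $z\in Z_l$ the edge between $l$ and $l'$, with the proper sign, gives a point of $Z_{l'}$. The first statement follows from \eqref{eq-proj}.

Now let $z_i\in Z_{l_i}$ for distinct labels $l_0,\ldots,l_M$. Let $F$ be the set of edges on which the $z_i$ do not all agree. The vector $z_i-z_0$ is supported on $F$ and has boundary $\one_{l_i}-\one_{l_0}$. So $l_0,\ldots,l_M$ lie in one component of the graph $([k],F)$, and $|F|\ge M$.

Call an edge of $F$ {\em private to $i$} if the $M$ vectors other than $z_i$ agree on it. Since $M\ge2$, an edge is private to at most one index. If $|F|=M$, then some index has no private edge, and the remaining $M$ vectors still disagree on every edge of $F$. If $|F|>M$, keep all the vectors. In both cases we have $t\in\{M,M+1\}$ vectors which disagree on at least $t$ edges.

On each such edge, at least $t-1$ pairs of these vectors differ by a nonzero integer. So their squared distances add up to at least $t(t-1)$. By \eqref{eq-proj} and \eqref{eq-rad} with equal weights, the squared radius of their projections is at least
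$$\frac1{t^2}\Big(t(t-1)-\binom t2\frac2k\Big)=\Big(1-\frac1t\Big)\Big(1-\frac1k\Big).$$
Since $t\ge M$, the lemma follows.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{th-one}]
By monotonicity we may assume $k=j+1$. The sets $C_l=k\Pi Z_l$ lie in $\Z^N$ and are cosets of $\Lambda=k(\Z^N\cap\ker\partial)$. Take $V_l=\{l\}$. By Lemma~\ref{l-flow}, conditions (H1) and (H2) hold for $L=1$ and every $\epsilon$, with
$$\rho=\frac k2\sqrt{1-2/k},\qquad R=k\sqrt{(1-1/M)(1-1/k)}.$$
Since $\rho/R=\alpha_{k-1}$, Corollary~\ref{cor-hard} gives $A_2(k,M,1,\theta)\le1/k+2\epsilon$. Let $\epsilon\to0$.
\end{proof}

\begin{remark}
These problems can be placed in dimension polynomial in $k$, $1/\eta$ and $\log(1/\epsilon)$. Indeed, if $k$ divides $q$ and $u\in\Lambda+q\Z^N$ satisfies $k\|u\|_\infty<q$, then $u\in k\Z^N$ and $\partial u=0$, so $u\in\Lambda$. Hence the parameters $q,K,1/\beta,d$ in Appendix A can all be taken polynomial, and so is $\log|X_l|\le dN\log q$. The Johnson--Lindenstrauss lemma~\cite{JL} maps $t$ points into dimension $O(\eta^{-2}\log t)$ while changing distances by factors $1\pm\eta$. By \eqref{eq-rad}, radii change by at most the same factors.
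\end{remark}

\section{From a list to a shorter list}
\label{sec-many}

Define
$$\sigma_p(L)=\inf\{\rad(b_0,\ldots,b_L)\,|\,n\ge1,\ b_i\in\R^n,\ \|b_i-b_j\|\ge1\hbox{ for }i\ne j\}.$$
Clearly $\sigma_p(L)\ge1/2$. By \eqref{eq-rad}, $\sigma_2(L)=\sqrt{L/(2L+2)}$, and the regular simplex attains this value.

\begin{theorem}\label{th-many}
Let $1\le p\le\infty$ and $k>M>L\ge1$.
\begin{description}
\item[1.] We have $\theta_p(M,L)\ge\sigma_p(L)$ and $\lim_{M\to\infty}\theta_p(M,L)=\sigma_p(L)$. Moreover, if $\theta>\sigma_p(L)$ and $M$ is large enough in terms of $p,L,\theta$, then $A_p(k,M,L,\theta)=L/k$ for every $k$.
\item[2.] For $p\in\{1,\infty\}$, $A_p(k,M,L,\theta)$ equals $L/M$ if $\theta\le1/2$, and $L/k$ if $\theta>1/2$.
\item[3.] For $p=2$,
$$\frac{L}{2L+2}\cdot\frac{M}{M-1}\le\theta_2(M,L)^2\le\min\Big\{\frac34,\ \frac{L}{2L+2}\cdot\frac{2(M+1)^2}{M(2M+1-L)}\Big\}.$$
\end{description}
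\end{theorem}

\subsection{A lattice which is locally a tree of simplices}

The {\em incidence graph} of a hypergraph joins each hyperedge to its vertices. By a cycle of the hypergraph we mean a cycle of this bipartite graph.

\begin{lemma}\label{l-hyper}
For every $\epsilon\in(0,1)$ and every $g$, there is an $(L+1)$-uniform hypergraph on a disjoint union $V=V_1\cup\dots\cup V_k$ of sets of equal size $m$, with the following properties. Every cycle contains more than $g$ hyperedges. If $W_l\subset V_l$ and $|W_l|\ge\epsilon m$ for $L+1$ labels $l$, then some hyperedge has one vertex in each $W_l$.
\end{lemma}
\begin{proof}
Let $C=16k\epsilon^{-L-1}$ and $m\to\infty$. Choose each $(L+1)$-set with vertices in distinct parts independently, with probability $Cm^{-L}$. For a given family $(W_l)$, the expected number of hyperedges across it is at least $16km$. By Chernoff's inequality, there are fewer than $8km$ with probability at most $e^{-2km}$. There are at most $2^{km}$ families, so with probability tending to $1$ each has at least $8km$ hyperedges.

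The expected number of cycles with $i$ hyperedges is at most $(km)^i((km)^{L-1}Cm^{-L})^i=(Ck^L)^i$. So with probability tending to $1$, fewer than $m$ cycles have at most $g$ hyperedges. Delete one hyperedge from each of them.
\end{proof}

Let $p<\infty$, and let $b_0,\ldots,b_L$ be affinely independent integer points with radius $\rho$ and least mutual distance $s\ge1$. Fix an integer $g>2(2s)^p$, and take a hypergraph from Lemma~\ref{l-hyper}. For each hyperedge $e$, enumerate $b_0,\ldots,b_L$ as $b_{e,v}$, $v\in e$.

Let $Z$ be the group of integer arrays $z=(z_{e,v})_{v\in e}$ such that $\sum_{v\in e}z_{e,v}=0$ for every $e$. Put
$$\partial z=\sum_e\sum_{v\in e}z_{e,v}\one_v\in\Z^V,\qquad Bz=\Big(\sum_{v\in e}z_{e,v}b_{e,v}\Big)_e .$$
Thus $Bz$ has one {\em block} of coordinates for each hyperedge. The sets
$$C_v=\{(Bz,\ g(\one_v-\partial z))\,|\,z\in Z\},\qquad v\in V,$$
are cosets of one group of integer vectors.

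These cosets satisfy (H2). Indeed, take a hyperedge $e$ across the sets $W_l$, and fix $w\in e$. For $v\in e$, use the array which equals $\one_v-\one_w$ on $e$ and vanishes on the other hyperedges. The resulting point of $C_v$ has block $b_{e,v}-b_{e,w}$ at $e$, no other nonzero block, and last component $g\one_w$. So these $L+1$ points have radius at most $\rho$.

To check (H1), we describe all configurations of small diameter.

\begin{lemma}\label{l-tree}
Let $a_v\in C_v$, $v\in T$, have diameter at most $2s$, and let $w\in T$. There are paths in the incidence graph from $w$ to the other vertices of $T$, each containing at most $2^p$ hyperedges, whose union is a tree $\TT$ with the following property. For $v,v'\in T$, the vector $a_v-a_{v'}$ is supported on the blocks of the hyperedges on the path of $\TT$ from $v'$ to $v$. If this path passes through $u',e,u$ in turn, then the block at $e$ is $b_{e,u}-b_{e,u'}$.
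\end{lemma}
\begin{proof}
Write $a_v=(Bz^v,g(\one_v-\partial z^v))$. Since $g>2s$, the last components are all equal. So $f^v=z^v-z^w$ satisfies $\partial f^v=\one_v-\one_w$. By affine independence, every hyperedge on which $f^v$ is nonzero gives a nonzero integer block of $a_v-a_w$. There are therefore at most $(2s)^p<g$ such hyperedges, and the support of $f^v$ is a forest in the incidence graph.

A hyperedge cannot be a leaf of this forest, since its entries sum to zero. A vertex can be a leaf only if it is $v$ or $w$. So for $v\ne w$ the support is a path from $w$ to $v$, and $f^v$ equals $\one_u-\one_{u'}$ at each step $u',e,u$. Each step contributes at least $s^p$ to $\|a_v-a_w\|^p\le(2s)^p$. Hence there are at most $h=\lfloor2^p\rfloor$ steps.

In the union of these paths, every node is within distance $2h$ of $w$. If the union were not a tree, it would contain a cycle of length at most $4h+1$, and so with at most $2h<g$ hyperedges. Thus it is a tree. Finally, $a_v-a_{v'}=(B(f^v-f^{v'}),0)$, and the common part of the two paths cancels in $f^v-f^{v'}$.
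\end{proof}

\subsection{The thresholds}

\begin{proof}[Proof of Theorem~\ref{th-many}]
We begin with the lower bounds. In a $(1,r')$-packing, samples with distinct labels are at distance greater than $2r'$. So it is also an $(L,2\sigma_p(L)r')$-packing, and
$$\theta_p(M,L)\ge2\sigma_p(L)\,\theta_p(M,1).$$
Corollary~\ref{cor-half} and Theorem~\ref{th-one} now give the lower bounds in parts 1 and 3. Corollary~\ref{cor-half} also gives part 2 for $\theta\le1/2$.

For the upper bounds we use the cosets above. In each case we verify (H1) with some $R\le s$ that does not depend on $k$ or $\epsilon$. Corollary~\ref{cor-hard} with $\epsilon\to0$ then gives $A_p(k,M,L,\theta)=L/k$ for all $\theta>\rho/R$. Let $a_v\in C_v$ for $v\in T$, where $|T|=M+1$. If the diameter of these points exceeds $2s$, there is nothing to check. So we assume that Lemma~\ref{l-tree} applies, and we root $\TT$ at $w$.

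{\em Part 1 for $p<\infty$.} Let $\theta>\sigma_p(L)$. By adding coordinates to a nearly optimal configuration, perturbing it and rescaling, we can choose the $b_i$ with $\rho/s<\theta$. Choose an integer $t$ so large that $R=s(1-3t^{-1/p})$ satisfies $\rho<\theta R$, and let $M\ge(Lt)^{2^p}$.

If every vertex of $\TT$ had fewer than $t$ child hyperedges, then $\TT$ would contain at most $(1+L(t-1))^{2^p}\le M$ vertices of $V$. So some vertex has $t$ child hyperedges. Choose $v_1,\ldots,v_t\in T$, one below each of them. By Lemma~\ref{l-tree}, $a_{v_i}=a+\xi_i$ for a common vector $a$, where the $\xi_i$ have disjoint supports and $s\le\|\xi_i\|\le2s$.

Suppose that these points lie in a ball with center $a+o$ and radius $R'\le s$. Then $\|o\|\le3s$, so the restriction of $o$ to the support of some $\xi_i$ has norm at most $3st^{-1/p}$. Hence $R'\ge\|\xi_i-o\|\ge R$, which proves (H1).

{\em Part 2.} From now on, let $b_0,\ldots,b_L$ be the coordinate vectors of $\R^{L+1}$. Then $s^p=2$, and $\|a_v-a_{v'}\|^p$ is twice the number of hyperedges between $v$ and $v'$ in $\TT$. Call $v$ and $v'$ {\em adjacent} if this number is one. Then one of them is the parent vertex of the other, or both are children of the same hyperedge. So the number of adjacent pairs in $T$ is at most
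\begin{equation}\label{eq-adj}
M+\frac{M(L-1)}2=\frac{M(L+1)}2<\binom{M+1}2 .
\end{equation}
In particular, some pair is not adjacent. For $p=1$ the diameter is therefore at least $4$, while $\rho\le1$. Both statements of Corollary~\ref{cor-hard} apply with $R=2$. This proves part 2, and with it part 1 for $p=\infty$.

{\em Part 3.} For $p=2$ we have $\rho^2=L/(L+1)$. Adjacent pairs have squared distance $2$, and other pairs have squared distance at least $4$. By \eqref{eq-adj} and \eqref{eq-rad} with equal weights, (H1) holds with
$$R^2=\frac{2M(M+1)-M(L+1)}{(M+1)^2}=\frac{M(2M+1-L)}{(M+1)^2}.$$
This gives the second term of the minimum.

For the first term, take non-adjacent $v,v'\in T$. A vertex adjacent to both must be the middle vertex of the path between them, so there is at most one. Hence at least $L+1$ of our points are at squared distance at least $4$ from $a_v$ or from $a_{v'}$. By symmetry, we may assume that $t\ge(L+1)/2$ of them are that far from $a_v$. Give weight $1/3$ to $a_v$ and weight $2/(3t)$ to each of these $t$ points. By \eqref{eq-rad}, the squared radius is at least
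$$\frac89+\frac49\Big(1-\frac1t\Big)\ge\frac43-\frac{8}{9(L+1)}\ge\frac43\rho^2 .$$
So (H1) also holds with $R^2=4\rho^2/3$.
\end{proof}

\section{Conclusion}
\label{sec-conc}

A short lossless list can always be turned into a single robust answer with accuracy independent of the number of classes, but only against a weaker adversary. In the Euclidean norm, the fraction of the radius that can be kept is $\frac12\sqrt{M/(M-1)}$, and in the $\ell_1$ and $\ell_\infty$ norms it is $1/2$. Between that radius and the original one, there are problems on which lists are lossless while every single-label classifier is essentially guessing. On these problems the list classifier of~\cite{YG} addresses a task that no choice of network or training method for a single label can replace. These are worst-case statements, and we make no claim about the ratio for any particular data set.

Two questions remain open in the Euclidean norm. For $1<L<M$, Theorem~\ref{th-many} determines $\theta_2(M,L)$ only up to a factor $1+O(L/M)$. For $M\ge3$, Theorem~\ref{th-one} locates the threshold exactly, but its two bounds on the accuracy do not match between $1/2$ and the threshold.

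\section*{Appendix A. Proof of Theorem \ref{th-transfer}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

We first record two elementary facts.

\begin{lemma}\label{l-avg}
Let $a_v\in\R^m$ and $x_v=d^{-1/p}(x_{v,1},\ldots,x_{v,d})\in(\R^m)^d$ for $v\in T$. Suppose that for at least $(1-\kappa)d$ indices $i$, where $0<\kappa<1$, there is an affine isometry $J_i$ of $\ell_p^m$ with $x_{v,i}=J_ia_v$ for all $v\in T$. Then $\rad(x_v)_{v\in T'}\ge(1-\kappa)\rad(a_v)_{v\in T'}$ for all nonempty $T'\subset T$.
\end{lemma}
\begin{proof}
Let $I$ be the set of these indices. Given a center $o=d^{-1/p}(o_1,\ldots,o_d)$, put $\bar o=|I|^{-1}\sum_{i\in I}J_i^{-1}o_i$. By convexity, every $v\in T$ satisfies
$$\|x_v-o\|^p\ge\frac1d\sum_{i\in I}\|a_v-J_i^{-1}o_i\|^p\ge(1-\kappa)\|a_v-\bar o\|^p .$$
Take the maximum over $v\in T'$ and use $(1-\kappa)^{1/p}\ge1-\kappa$.
\end{proof}

\begin{lemma}\label{l-conc}
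Let $\Gamma$ be a finite set, and let $U\subset\Gamma^d$ have density at least $\epsilon$. The set of points at Hamming distance greater than $\beta d$ from $U$ has density at most $\epsilon^{-1}e^{-\beta^2d}$.
\end{lemma}
\begin{proof}
Let $f$ be the Hamming distance to $U$, and let $m$ be its mean. By McDiarmid's inequality~\cite{McD}, for $t\ge0$ each of the events $f\ge m+t$ and $f\le m-t$ has probability at most $e^{-2t^2/d}$. So the product of the two densities is at most $\exp(-2(m^2+\max\{\beta d-m,0\}^2)/d)\le e^{-\beta^2d}$.
\end{proof}

Put $\kappa=\eta/2$ and $D=\lceil16\Delta\rceil$, and consider the finite set
$$F=\{u-c_v+c_w\,|\,u\in\Z^N,\ \|u\|_\infty\le D,\ v,w\in V\}.$$
Choose a multiple $q$ of $4$ such that
\begin{equation}\label{eq-q}
q\ge2N(2D+1)/\kappa\quad\hbox{and}\quad F\cap(\Lambda+q\Z^N)\subset\Lambda.
\end{equation}
This is possible because $\Z^N/\Lambda$ is the direct sum of a free abelian group and a finite group $Q$. A fixed nonzero element of it is not divisible by any large multiple of $|Q|$.

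Let $G=(\Z/q\Z)^N$, and let $\Gamma$ and $H_v$ be the images of $\Lambda$ and $C_v$ in $G$. With $\tau(x)=\dist(x,q\Z)$, define
$$\phi:\R^N\to\R^{Nq},\qquad\phi(x)=q^{-1/p}\big(\tau(x_j+t)\big)_{0\le t<q,\ 1\le j\le N}.$$
This map is $1$-Lipschitz. It has period $q$ in each variable, so it is also defined on $G$. For each $u\in G$ there is a permutation $P_u$ of the coordinates with $\phi(x+u)=P_u\phi(x)$ for all $x$.

\begin{lemma}\label{l-fold}
The map $\phi$ is injective on $G$. If $h_v\in H_v$ for $v\in T$, and the points $\phi(h_v)$ have diameter at most $2\Delta$, then there are $a_v\in C_v$ with
$$\rad(\phi(h_v))_{v\in T'}\ge(1-\kappa)\rad(a_v)_{v\in T'}\quad\hbox{for all nonempty }T'\subset T.$$
\end{lemma}
\begin{proof}
Let $0\le\delta\le q/2$. For $-\delta/4\le t\le q/2-3\delta/4$, we have
$$\tau(t+\delta)-\tau(t)=\min\{t+\delta,\,q-t-\delta\}-|t|\ge\delta/2 .$$
This interval contains at least $q/4$ integers, which are distinct modulo $q$. So the mean of $|\tau(t+\delta)-\tau(t)|$ over $t\in\Z/q\Z$ is at least $\delta/8$, and the same holds for its $p$-th power mean. It follows that
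\begin{equation}\label{eq-co}
\tau(x_j-y_j)\le8\|\phi(x)-\phi(y)\|\qquad\hbox{for }x,y\in\Z^N\hbox{ and }1\le j\le N.
\end{equation}
In particular, $\phi$ is injective on $G$.

Fix $w\in T$ and lift $h_w$ to $a_w\in C_w$. By \eqref{eq-co}, each other $h_v$ has a lift $a_v\in\Z^N$ with $\|a_v-a_w\|_\infty\le D$. The vector $a_v-a_w-c_v+c_w$ lies in $F\cap(\Lambda+q\Z^N)$. By \eqref{eq-q} it lies in $\Lambda$, so $a_v\in C_v$.

Call $t\in\{0,\ldots,q-1\}$ {\em bad} if $(a_w)_j+t$ is within distance $D$ of $(q/2)\Z$ for some $j$. At most $2N(2D+1)\le\kappa q$ values of $t$ are bad. For every other $t$ and every $j$, the function $\tau$ is affine with slope $\pm1$ on the interval of radius $D$ about $(a_w)_j+t$. So the map $x\mapsto(\tau(x_j+t))_j$ agrees with one affine isometry of $\ell_p^N$ on all the $a_v$. Now apply Lemma~\ref{l-avg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-transfer}]
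Choose in turn $K>0$, $\beta>0$ and an integer $d$ such that
\begin{description}
\item[(C1)] $|V|(\Delta/K)^p\le\kappa$;
\item[(C2)] $\beta\big((\diam\phi(G))^p+4K^p\big)\le\eta^p$;
\item[(C3)] $|V|e^{-\beta^2d}<\epsilon$.
\end{description}
For $h=(h_1,\ldots,h_d)\in G^d$, define
$$\Phi(h)=\Big(d^{-1/p}\big(\phi(h_i)\big)_{1\le i\le d},\ \ Kd^{-2/p}\big(\one_{h_i-h_j}\big)_{1\le i,j\le d}\Big),$$
where $\one_{h_i-h_j}$ is a coordinate vector of $\R^G$. The map $\Phi$ is injective because $\phi$ is injective on $G$. Put $X_v=\Phi(H_v^d)$.

We prove property 1. Let $x_v=\Phi(h^v)$, $v\in T$, have diameter at most $\Delta$, and fix $w\in T$. By the second component of $\Phi$, for each $v$ the fraction of pairs $(i,j)$ with $h^v_i-h^v_j\ne h^w_i-h^w_j$ is at most $(\Delta/K)^p$. By (C1), $h^v_i-h^v_j$ is independent of $v\in T$ for a fraction at least $1-\kappa$ of the pairs. So there is a $j$ for which this holds for at least $(1-\kappa)d$ indices $i$.

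For such an $i$, let $u_i$ be the common difference. Then $\phi(h^v_i)=P_{u_i}\phi(h^v_j)$ for all $v\in T$, and Lemma~\ref{l-avg} gives
$$\rad(x_v)_{v\in T'}\ge(1-\kappa)\rad(\phi(h^v_j))_{v\in T'}\quad\hbox{for all nonempty }T'\subset T.$$
Taking $T'$ to be a pair shows that the points $\phi(h^v_j)$ have diameter at most $\Delta/(1-\kappa)\le2\Delta$. Property 1 now follows from Lemma~\ref{l-fold}, since $(1-\kappa)^2\ge1-\eta$.

We prove property 2. For $u\in\Gamma^d$, write $u+a_v$ for $(u_1+a_v,\ldots,u_d+a_v)\in H_v^d$. The map $u\mapsto\Phi(u+a_v)$ is a bijection from $\Gamma^d$ to $X_v$. So
$$U_v=\{u\in\Gamma^d\,|\,\Phi(u+a_v)\in Y_v\}$$
has density at least $\epsilon$. By Lemma~\ref{l-conc} and (C3), there are $u\in\Gamma^d$ and $u^v\in U_v$, $v\in T$, such that each $u^v$ differs from $u$ in at most $\beta d$ positions. Put $x_v=\Phi(u^v+a_v)\in Y_v$. Changing at most $\beta d$ positions affects at most $2\beta d^2$ of the differences, so (C2) gives
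$$\|x_v-\Phi(u+a_v)\|\le\eta.$$

It remains to bound the radius of the points $\Phi(u+a_v)$. Their second components are all equal. Let $o\in\R^N$ be the center of a smallest ball containing the $a_v$. Since $\phi$ is $1$-Lipschitz, the first component of $\Phi(u+a_v)$ is within distance $\|a_v-o\|$ of $d^{-1/p}(\phi(u_i+o))_{1\le i\le d}$. Hence $\rad(\Phi(u+a_v))_{v\in T}\le\rad(a_v)_{v\in T}$, and property 2 follows.
\end{proof}

\end{document}
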